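# Approximation of functionals on Korobov spaces of growing dimension: critical accuracies and quasi-analyticity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Neural network; Approximation theory; Korobov space; Curse of dimension; Quasi-analytic class

## Abstract

Fourier Functional Networks are known to approximate Hölder functionals on weighted Korobov spaces at rates whose exponents do not involve the number $d$ of variables. We determine how the network size needed for a fixed uniform accuracy on the unit ball grows with $d$. We treat Hölder functionals, and smooth functionals whose $L_2$-derivatives obey prescribed bounds $\beta_l$, normalized by $\beta_0,\beta_1\ge\beta_2$. The space enters only through a number $\rho\in[0,1]$ given by the limit of its weights.

Let $\rho<1$. Apart from a sequence of critical accuracies, which we identify, the size is either at most polynomial in $d$ or $\exp(\Theta(d^m))$ for a positive integer $m$. The lower bounds hold for all ReLU networks on linear features. For $0<\rho<1$, a smooth class avoids the curse of dimension at every accuracy if and only if it is quasi-analytic. In the polynomial regime, again apart from critical accuracies, the number of exact values of a smooth functional needed to build a network is $\Theta(d^k)$ for an identified integer $k$. For analytic functionals, networks of size $M$ attain the error $O(M^{-c/\log(2d)})$ with constants independent of $d$.

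## 1. Introduction

Neural networks that take functions as inputs, such as Fourier neural operators (FNOs) (Li et al., 2020), are widely used in scientific computing. When the inputs are functions of $d$ variables, approximation theory meets two difficulties. The input space is infinite-dimensional, and $d$ itself may be large.

Much is known about the first. Hölder or finitely smooth functionals on a fixed smoothness ball are approximated at rates slower than any power of the network size (Mhaskar & Hahm, 1997; Song, Fan, Chen, & Zhou, 2023; Jiao, 2026; Li, Huang, Feng, Zhou, & Kutyniok, 2026). Lower bounds of the same nature were proved by Lanthaler and Stuart (2023) and Lanthaler (2024). Holomorphic maps admit algebraic rates when the input set has sufficiently fast decaying widths (Herrmann, Schwab, & Zech, 2024; Li & Zhang, 2026). These works fix the input set and let the accuracy tend to zero.

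Liu, Liu, Zhou, and Zhou (2025) addressed the second difficulty by taking inputs from weighted Korobov spaces. Their Fourier Functional Network combines FNO layers with a deep convolutional neural network (DCNN). For Hölder functionals of order $\lambda$ and networks with $M$ parameters, they obtained the rates
$$
(\log M/\log\log M)^{-\lambda/p}\qquad\text{and}\qquad \exp\big(-\tau(\log M)^{p^*/(p^*+1)}\big)
$$
for polynomial and exponential weight functions respectively. The exponents $p$ and $p^*$ do not depend on $d$. However, the first rate requires polynomially decaying weights, and in the second $\tau$ depends on $d$. So these rates do not decide for which spaces and functionals a given accuracy can be reached at a cost that is not exponential in $d$.

We answer this question for Hölder functionals and for smooth functionals with dimension-independent derivative bounds $\beta_l$, normalized by $\beta_0,\beta_1\ge\beta_2$. The space enters through one number $\rho\in[0,1]$, which vanishes exactly when the weights tend to zero. The class enters through a function $\theta$ of one variable. For $\rho<1$ our results are as follows.

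1. An accuracy $\epsilon>\theta(\rho)$ is reached with size polynomial in $d$. If $\theta(\rho^{m+1})<\epsilon<\theta(\rho^m)$ with $m\ge1$, the optimal size is $\exp(\Theta(d^m))$.
2. If $\rho>0$, a smooth class avoids the curse at every accuracy exactly when it satisfies the Denjoy–Carleman condition for quasi-analyticity. Hölder classes never do.
3. For a smooth class with $\rho>0$ and $\epsilon>\theta(\rho)$, the optimal number of exact samples is $\Theta(d^k)$, except possibly at the accuracies where the integer $k$ jumps. General linear measurements do not improve this order.
4. For analytic functionals the size is at most $\exp(C\log(2d)\log(2/\epsilon))$, with no decay of the weights.

The closest earlier work belongs to tractability theory. Approximation of the input function itself was studied by Novak, Sloan, and Woźniakowski (2004), Dick, Kritzer, Pillichshammer, and Woźniakowski (2014), and Gnewuch and Woźniakowski (2011). For smooth functions on domains in $\mathbb R^d$, the curse is known for some derivative bounds, and Taylor expansion gives tractability for more restrictive ones (Novak & Woźniakowski, 2009; Hinrichs, Novak, Ullrich, & Woźniakowski, 2014; Vybíral, 2014). The boundary found here lies beyond the classes in which Taylor series converge.

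Several tools are borrowed. Recovering a quasi-analytic function by summing its Taylor series with suitable factors goes back to Carleman (1926). Lower bounds by VC dimension follow Yarotsky (2017). Integer powers of $d$ also mark the transitions in the mean-square theory of kernel methods (Ghorbani, Mei, Misiakiewicz, & Montanari, 2021).

Section 2 gives the definitions, Section 3 the main results and Section 4 their proofs. The Appendix proves three auxiliary lemmas.

## 2. Definitions

### 2.1. Korobov space

We use the spaces of Liu et al. (2025). Fix sequences $1\ge a_1\ge a_2\ge\dots>0$ and $\{b_j\}$ with $b=\inf_jb_j>0$, and put $\gamma_j=(a_j,b_j)$. Let $\omega_\alpha(\gamma_j,0)=1$, and for integers $t\neq0$ let
$$
\omega_\alpha(\gamma_j,t)=\begin{cases}|t|^\alpha/a_j & \text{(polynomial case, }1<\alpha<\infty),\\ \omega^{|t|^{b_j}/a_j}&\text{(exponential case, }\alpha=\infty,\ \omega>1).\end{cases}
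$$
These parameters do not depend on $d$. With $\omega_\alpha(\gamma,h)=\prod_{j=1}^d\omega_\alpha(\gamma_j,h_j)$, the Korobov norm and its unit ball are
$$
\|f\|_H^2=\sum_{h\in\mathbb Z^d}\omega_\alpha(\gamma,h)|\hat f(h)|^2,\qquad B_d=\{f:\|f\|_H\le1\}.
$$
We regard the complex space $L_2=L_2(\mathbb T^d)$ as a real Hilbert space with inner product $\langle f,g\rangle=\operatorname{Re}\int f\bar g$ and norm $\|\cdot\|$.

For $0<r<1$, let $R(r,d)=\{h:\omega_\alpha(\gamma,h)^{-1/2}>r\}$ and $n(r,d)=|R(r,d)|$. Let $A_r$ be the Fourier projection onto these frequencies. Then
$$
\|f\|\le\|f\|_H,\qquad A_rB_d\subset B_d,\qquad \|f-A_rf\|\le r\|f-A_rf\|_H. \tag{1}
$$

The number that governs our results is
$$
\rho=\lim_{j\to\infty}\omega_\alpha(\gamma_j,1)^{-1/2}.
$$
We have $\rho=0$ exactly when $a_j\to0$. We have $\rho=1$ only in the polynomial case with all $a_j=1$.

### 2.2. Fourier Functional Network

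Let $\sigma(t)=\max(t,0)$. Let $\mathbf F_r(f)\in\mathbb R^{2n(r,d)}$ list the real and imaginary parts of $\hat f(h)$ for $h\in R(r,d)$. This identifies the range of $A_r$ isometrically with $\mathbb R^{2n(r,d)}$. Liu et al. (2025, Proposition 1 and Lemma 1) realize $\mathbf F_r$ on $B_d$ by FNO layers, and the minimum $\Gamma$ of the entries of a bounded vector by a DCNN.

**Definition 1.** A *Fourier Functional Network* is a functional
$$
\Phi(f)=\sum_{j=1}^{\mathcal M}\zeta_j\,\Gamma\big(\sigma(W_j\mathbf F_r(f)+\mathbf b_j)\big). \tag{2}
$$
We leave the number of rows of $W_j$ free. The *size* of $\Phi$ is the total number of entries of all $W_j$, $\mathbf b_j$ and $\zeta_j$.

Counting the FNO and DCNN parameters as well would change the size by at most a constant factor. Our lower bounds apply to a much larger family.

**Definition 2.** A *ReLU functional network of size $M\ge1$* is a feedforward ReLU network with at most $M$ neurons and an affine output, applied to at most $M$ continuous real-linear functionals of $f$. The linear functionals, the acyclic connections and the real weights are arbitrary.

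### 2.3. Classes of functionals

The *Hölder class* of order $\lambda\in(0,1]$ consists of all $F:L_2\to\mathbb R$ with $F(0)=0$ and $|F(f)-F(g)|\le\|f-g\|^\lambda$.

Let $\{\beta_l\}_{l\ge0}$ be positive numbers, independent of $d$, with $\beta_0,\beta_1\ge\beta_2$. The *smooth class* consists of all infinitely Fréchet differentiable $F:L_2\to\mathbb R$ with
$$
\|D^lF(f)\|\le\beta_l\qquad(f\in B_d,\ l\ge0).
$$
Enlarging $\beta_0$ and $\beta_1$ to meet the normalization changes the class by at most a constant factor. On a Hilbert space, the norm of a symmetric $l$-linear form $T$ equals the supremum of $|T[u^l]|=|T[u,\dots,u]|$ over unit vectors $u$ (Banach, 1938).

The smooth class is *quasi-analytic* if
$$
\sum_{l\ge1}\frac1{\inf_{j\ge l}\beta_j^{1/j}}=\infty, \tag{3}
$$
where $1/0=\infty$. For example, (3) holds if $\beta_l=(l\log l)^l$ for large $l$. It fails if $\beta_l=(l\log^{1+\eta}l)^l$ for large $l$, with $\eta>0$.

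**Definition 3.** Let $0\le r\le1$. For the Hölder class put $\theta(r)=\frac12(\sqrt2\,r)^\lambda$. For the smooth class put
$$
\theta(r)=\sup\big\{g(r):\ g\in C^\infty(\mathbb R),\ g=0\text{ on }(-\infty,0],\ |g^{(l)}|\le\beta_l\text{ on }[0,r]\text{ for all }l\ge2\big\}.
$$

For either class, $M(\epsilon,d)$ is the least $M\ge1$ such that every $F$ in the class has a Fourier Functional Network $\Phi$ of size at most $M$ with $\sup_{B_d}|F-\Phi|\le\epsilon$. We define $M^*(\epsilon,d)$ in the same way with ReLU functional networks. A minimum of $p$ numbers needs $O(p)$ neurons, so $M^*(\epsilon,d)\le CM(\epsilon,d)$.

Constants $c,C>0$ never depend on $d$ or $F$. They may depend on the weights, the class and other fixed quantities. Except in Theorem 4, they may also depend on $\epsilon$.

## 3. Main results

Two lemmas, proved in the Appendix, describe the roles of $\rho$ and $\theta$.

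**Lemma 1.**

(a) *If $m\ge0$ and $\rho^{m+1}<r<1$, then $n(r,d)\le Cd^m$. If $\rho<r<1$, the frequencies in $R(r,d)$ involve only a fixed finite set of variables.*

(b) *If $\rho<r<1$, then $n(r^m,d)\le C(d/r^2)^m$ for all $m\ge1$, with $C$ independent of $m$.*

(c) *Let $\rho>0$ and $k\ge0$. For large $d$ there are mutually orthogonal real subspaces $V_1,\dots,V_{k+1}$ of $L_2$, of finite dimensions at least $cd,\dots,cd^{k+1}$, with the following property. Uniformly in unit vectors $\xi_m\in V_m$, in $x\in\mathbb R^{k+1}$ and in $f\in B_d$,*
$$
\Big\|\sum_mx_m\xi_m\Big\|_H^2\le\sum_m\rho^{-2m}x_m^2,\qquad \sum_m\rho^{-2m}\langle f,\xi_m\rangle^2\le1+o(1)\quad(d\to\infty).
$$

**Lemma 2.** *The function $\theta$ is continuous and $\theta(0)=0$. It vanishes identically for a quasi-analytic class. For every other class above, it is strictly increasing.*

Our first theorem determines the growth in $d$ at every accuracy other than the critical values $\theta(\rho^m)$.

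**Theorem 1.** *Let $\rho<1$, and consider the Hölder class or the smooth class.*

(i) *If $\epsilon>\theta(\rho)$, then $M(\epsilon,d)\le Cd^C$. If $\rho=0$, then $M(\epsilon,d)\le C$ for every $\epsilon>0$.*

(ii) *If $m\ge1$ and $\theta(\rho^{m+1})<\epsilon<\theta(\rho^m)$, then for large $d$ both $M(\epsilon,d)$ and $M^*(\epsilon,d)$ lie between $\exp(cd^m)$ and $\exp(Cd^m)$.*

For example, take the exponential case with $\omega=4$, $a_j=1$ and $b_j=j^2$, so that $\rho=1/2$. Theorem 3 of Liu et al. (2025) applies to this space. Nevertheless, approximating Lipschitz functionals to accuracy $0.01$ requires size $\exp(\Theta(d^6))$. There is no contradiction, because their constants depend on $d$.

**Theorem 2 (Curse of dimension).** *For the smooth class the following are equivalent.*

(a) *For every $\epsilon>0$, $M(\epsilon,d)$ is bounded by a polynomial in $d$.*

(b) *For every $\epsilon>0$, $\liminf_{d\to\infty}d^{-1}\log M^*(\epsilon,d)=0$.*

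(c) *Either $\rho=0$, or $\rho<1$ and the class is quasi-analytic.*

*For the Hölder class, each of* (a) *and* (b) *is equivalent to $\rho=0$. For both classes, $M(\epsilon,d)$ is bounded in $d$ for every $\epsilon>0$ if and only if $\rho=0$.*

We next ask how much information about $F$ is needed in the polynomial regime. Let $N(\epsilon,d)$ be the least number of exact values of $F$ on $B_d$ from which a deterministic algorithm can approximate every $F$ in the smooth class within $\epsilon$ on $B_d$. Let $N^*(\epsilon,d)\le N(\epsilon,d)$ be the corresponding number for arbitrary linear measurements of $F$. In both cases the queries may be adaptive.

For a multi-index $\nu\in\mathbb N_0^{k+1}$ put $w(\nu)=\sum_{m=1}^{k+1}m\nu_m$. Let
$$
E_k(r)=\Big\{x\in\mathbb R^{k+1}:\sum_{m=1}^{k+1}r^{-2m}x_m^2\le1\Big\}.
$$
Let $\mathcal G_k(r)$ consist of all $g\in C^\infty(\mathbb R^{k+1})$ with $\|D^lg\|\le\beta_l$ on $E_k(r)$ for all $l\ge0$. Define
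$$
\epsilon_k(r)=\sup\big\{g(x):\ x\in E_k(r),\ g\in\mathcal G_k(r),\ \partial^\nu g(0)=0\text{ whenever }w(\nu)\le k\big\}. \tag{4}
$$

**Theorem 3 (Polynomial regime).** *Consider the smooth class with $0<\rho<1$, and write $\epsilon_k=\epsilon_k(\rho)$. For $k\ge0$ and large $d$, the following hold.*

(i) *If $\epsilon>\epsilon_k$, there are at most $Cd^k$ points of $B_d$, independent of $F$, such that the values of $F$ there determine a Fourier Functional Network of size at most $Cd^C$ and error at most $\epsilon$.*

(ii) *If $\epsilon<\epsilon_k$, then $N^*(\epsilon,d)\ge cd^{k+1}$.*

*The sequence $\{\epsilon_k\}$ is nonincreasing and tends to $\theta(\rho)$. In particular, for $k\ge1$,*
$$
N(\epsilon,d)\asymp N^*(\epsilon,d)\asymp d^k\qquad\text{if }\epsilon_k<\epsilon<\epsilon_{k-1}.
$$

For analytic functionals we also control the dependence on $\epsilon$.

**Theorem 4 (Analytic case).** *Consider the smooth class with $\rho<1$ and $\beta_l\le\Lambda^{l+1}l!$ for some $\Lambda\ge1$. With a constant independent of $d$ and $\epsilon$,*
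$$
\log M(\epsilon,d)\le C\log(2d)\log(2/\epsilon)\qquad(d\ge1,\ 0<\epsilon<1).
$$
*Thus networks of size $M$ attain the error $CM^{-c/\log(2d)}$. If also $\rho>0$, then $\log M^*(\epsilon,d)\ge c\log(2d)\log(2/\epsilon)$ whenever $e^{-\sqrt d}\le\epsilon\le c$.*

**Remark 1.** We do not determine the growth at the critical accuracies themselves. The exact polynomial degree in Theorem 3 concerns the number of measurements, and we do not claim that it is also the optimal degree for the network size.

## 4. Proof of main results

### 4.1. Error decomposition

We split the input into a part $y$, which is localized on a grid, and a part $z$ of norm at most $r$, which is not. The next three lemmas show that leaving $z$ unlocalized costs an error of essentially $\theta(r)$. The first is Smolyak's lemma (see Novak & Woźniakowski, 2008).

**Lemma 3.** *Let $\mathcal G$ be a convex symmetric subset of a real vector space, and let $L,L_1,\dots,L_p$ be linear functionals. Suppose that*
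$$
E=\sup\{Lg:g\in\mathcal G,\ L_1g=\dots=L_pg=0\}
$$
*is finite. Then there are $\mu_i\in\mathbb R$ with $|Lg-\sum_i\mu_iL_ig|\le E$ on $\mathcal G$.*

**Proof.** On the span of $\mathcal G$, let $|\cdot|_{\mathcal G}$ be its Minkowski seminorm. On the common kernel of the $L_i$ we have $|Lg|\le E|g|_{\mathcal G}$. By the Hahn–Banach theorem, this restriction of $L$ has an extension $\tilde L$ with the same bound. The difference $L-\tilde L$ vanishes on the common kernel, so it is a combination of the $L_i$. ■

**Lemma 4.** *For the smooth class, let $0<r\le1$ and $\delta>0$. There are $k\ge1$ and $\mu_0,\dots,\mu_k\in\mathbb R$ such that*
$$
\Big|g(r)-\sum_{l=0}^k\mu_lg^{(l)}(0)\Big|\le\theta(r)+\delta
$$
*for every $g\in C^\infty(\mathbb R)$ with $|g^{(l)}|\le\beta_l$ on $[0,r]$ for all $l\ge2$.*

**Proof.** If not, Lemma 3 gives for each $k\ge1$ such a function $g_k$ with $g_k^{(l)}(0)=0$ for $l\le k$ and $g_k(r)>\theta(r)+\delta$. On $[0,r]$ we also have $|g_k|,|g_k'|\le\beta_2$. By the Arzelà–Ascoli theorem, a subsequence converges in $C^\infty[0,r]$.

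All derivatives of the limit $g$ vanish at $0$. Extend $g$ by zero to the left and smoothly to the right. It is then admissible in Definition 3, while $g(r)\ge\theta(r)+\delta$. This is a contradiction. ■

Call a function on $\mathbb R^n$ *$K$-shallow* if it has the form
$$
\sum_{i\le K}c_i\sigma(\langle w_i,z\rangle+t_i),\qquad |c_i|\le K,\quad\|w_i\|\le1,\quad|t_i|\le1.
$$
Applied to $\mathbf F_r(f)$, such a function is a network (2) whose matrices have one row.

**Lemma 5.** *Let $0<r\le1$ and $0<\delta<1$. Suppose that $|G|\le2$ and $|G(z)-G(z')|\le\|z-z'\|^\lambda$ on the ball $\{\|z\|\le r\}$ of $\mathbb R^n$. Then on this ball $G$ is within $\frac12(\sqrt2r)^\lambda+2\delta$ of a $K$-shallow function, where $K$ does not depend on $n$ or $G$.*

**Proof.** Choose $\tau>0$ with $E:=\frac12(2r^2+\tau^2)^{\lambda/2}\le\frac12(\sqrt2r)^\lambda+\delta$. For $t\in\mathbb R$, consider the subsets $P_t=\{G\ge t+E\}$ and $Q_t=\{G\le t-E\}$ of the ball.

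If $z\in P_t$ and $z'\in Q_t$, then $\|z-z'\|^2\ge2r^2+\tau^2$, and hence $-2\langle z,z'\rangle\ge\tau^2$. By bilinearity, the last inequality persists on the convex hulls of $P_t$ and $Q_t$. These hulls are therefore at distance at least $\tau$.

If both sets are nonempty, a slab of width $\tau$ separates them. So a difference of two ReLUs with coefficients $\pm1/\tau$ gives a function $\chi_t$ with values in $[0,1]$, equal to $1$ on $P_t$ and to $0$ on $Q_t$. If one set is empty, a constant has these properties. Put
$$
\phi=-2+\delta\sum_{i=1}^{\lceil4/\delta\rceil}\chi_{-2+i\delta}.
$$
We have $\chi_t(z)=1$ for $t\le G(z)-E$, and $\chi_t(z)=0$ for $t\ge G(z)+E$. It follows that $G-E-\delta\le\phi\le G+E$. ■

The last ingredient, proved in the Appendix, turns local approximations into a network.

**Lemma 6.** *Let $\delta,\eta\in(0,1)$. The following hold with an absolute constant $C$.*

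(a) *Let a polynomial of degree at most $k$, where $k\ge1$, be a sum of at most $T$ monomials with coefficients of modulus at most $T$. On the unit ball it is within $\delta$ of a $K$-shallow function with $K\le(2^kT/\delta)^C$.*

(b) *Let $Y$ be a nonempty subset of the unit ball of $\mathbb R^{n_1}$. There are points $y_1,\dots,y_I\in Y$, with $I\le(13/\eta)^{n_1}$, and a nonnegative partition of unity $\{\psi_i\}$ on $Y$ such that $\psi_i(y)=0$ when $\|y-y_i\|>2\eta$. For any $K$-shallow functions $\phi_i$ on $\mathbb R^{n_2}$, the sum $\sum_i\psi_i(y)\phi_i(z)$ is within $\delta$, for $y\in Y$ and $\|z\|\le1$, of an expression of the form* (2) *in $(y,z)$ of size at most $(2IK(n_1+n_2)/\delta)^C$.*

For $0<r'<r<1$ and $f\in B_d$, put $y=A_rf$ and $z=A_{r'}f-y$. Then $\|z\|\le r$ by (1). With $Y=A_rB_d$, our error decomposition is
$$
|F(f)-\Phi(f)|\le|F(f)-F(y+z)|+\sum_i\psi_i(y)|F(y+z)-\phi_i(z)|+\Big|\sum_i\psi_i(y)\phi_i(z)-\Phi(f)\Big|. \tag{5}
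$$

### 4.2. Proof of Theorem 1

**Upper bounds.** Let $m\ge0$ and $\epsilon>\theta(\rho^{m+1})$. By Lemma 2, choose $r\in(\rho^{m+1},1)$ and $\delta\in(0,1)$ with $\theta(r)+5\delta\le\epsilon$.

The first term of (5) is at most $(r')^\lambda$ for the Hölder class and $\beta_1r'$ for the smooth class. Fix $r'<r$ so that it is at most $\delta$. Put $n_1=2n(r,d)$ and $n_2=2n(r',d)$. By Lemma 1(a), $n_1\le Cd^m$. Since $\rho<1$, the same lemma gives $n_2\le Cd^C$, and $n_2\le C$ if $\rho=0$.

We now choose $\eta$ independent of $d$, and $K$-shallow functions $\phi_i$ with $K\le Cn_2^C$, so that
$$
|F(y+z)-\phi_i(z)|\le\theta(r)+3\delta\qquad\text{whenever }\|y-y_i\|\le2\eta. \tag{6}
$$

For the Hölder class, take $(2\eta)^\lambda\le\delta$ and apply Lemma 5 to $G(z)=F(y_i+z)$.

For the smooth class, the segment from $y$ to $y+z$ lies in $B_d$. Lemma 4, applied to $g(t)=F(y+tz/r)$, gives
$$
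\Big|F(y+z)-\sum_{l=0}^k\mu_lD^lF(y)[(z/r)^l]\Big|\le\theta(r)+\delta.
$$
Replacing $y$ by $y_i$ changes the sum by at most $2\eta\sum_l|\mu_l|\beta_{l+1}$. We choose $\eta$ to make this at most $\delta$. The resulting polynomial in $z$ has at most $(k+1)n_2^k$ monomials with bounded coefficients. Lemma 6(a) now provides $\phi_i$ satisfying (6).

By Lemma 6(b), the third term of (5) is at most $\delta$ for a network of size at most $Ce^{Cn_1}n_2^C$. The total error is at most $\theta(r)+5\delta\le\epsilon$. The case $m=0$ proves (i), and $m\ge1$ gives the upper bound in (ii).

**Lower bound.** This part uses only that $\rho>0$ and $\epsilon<\theta(r)$, where now $r=\rho^m$. Take $V_m$ from Lemma 1(c), and let $n=\dim V_m\ge cd^m$.

For any $\kappa\in(0,1)$ there are $I=\lfloor e^{\kappa^2n/4}\rfloor$ unit vectors $\xi_i\in V_m$ with
$$
|\langle\xi_i,\xi_j\rangle|\le\kappa\qquad(i\ne j).
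$$
Indeed, by Hoeffding's inequality, a pair of independent random vectors with coordinates $\pm n^{-1/2}$ violates this with probability at most $2e^{-\kappa^2n/2}$, and a union bound applies. The points $r\xi_i$ belong to $B_d$.

We claim that, for a suitable fixed $\kappa$ and large $d$, each $s\in\{\pm1\}^I$ has a functional $F_s$ in the class with
$$
s_iF_s(r\xi_i)>\epsilon\qquad(1\le i\le I). \tag{7}
$$

For the Hölder class, choose $\kappa$ with $E:=\frac12(r\sqrt{2-2\kappa})^\lambda>\epsilon$. Assign the value $s_iE$ to $r\xi_i$ and the value $0$ to the origin. These data satisfy the Hölder condition. McShane's extension theorem for the metric $\|f-g\|^\lambda$ gives $F_s$.

For the smooth class, take $g$ as in Definition 3 with $g(r)>\epsilon$. Choose $\tau\in(0,r)$ with $g(r-\tau)>(1+\tau)\epsilon$. Set $q=\lceil2/\tau^2\rceil$ and $\kappa=\tau/q$, and define
$$
F_s(f)=\frac1{1+\tau}\sum_{i=1}^Is_i\,g(\langle f,\xi_i\rangle-\tau).
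$$
The Gram matrix of at most $q$ of the $\xi_i$ has norm at most $1+\tau$. Hence
$$
\sum_{i\in J}\langle u,\xi_i\rangle^2\le(1+\tau)\|u\|^2\qquad(|J|\le q). \tag{8}
$$

Let $f\in B_d$ and $J(f)=\{i:\langle f,\xi_i\rangle>\tau\}$. If $J(f)$ contained $q$ indices, (8) would give $2\le q\tau^2<1+\tau\le2$. So $|J(f)|<q$. For large $d$, Lemma 1(c) also gives $\langle f,\xi_i\rangle-\tau\le r$. Therefore, for $l\ge2$ and $\|u\|=1$,
$$
|D^lF_s(f)[u^l]|\le\frac{\beta_l}{1+\tau}\sum_{i\in J(f)}|\langle u,\xi_i\rangle|^l\le\beta_l.
$$
Since $F_s$ vanishes near $0$, it follows that $\|DF_s\|\le\beta_2\le\beta_1$ and $|F_s|\le\beta_2\le\beta_0$ on $B_d$. So $F_s$ belongs to the class. As $r\kappa\le\tau$, we have $F_s(r\xi_i)=s_ig(r-\tau)/(1+\tau)$, which proves (7).

By (7), ReLU functional networks of size $M=M^*(\epsilon,d)$ realize every sign pattern on the points $r\xi_i$. Restricted to $V_m\cong\mathbb R^n$, they all belong to one architecture, in which each of $M$ neurons and the output receive all inputs and all earlier neurons. This architecture has $W\le(M+1)(M+n+1)$ weights. A ReLU architecture with $W$ weights has VC dimension $O(W^2)$ (Goldberg & Jerrum, 1995). Thus
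$$
\lfloor e^{\kappa^2n/4}\rfloor\le C(M+n)^4,
$$
and $M\ge\exp(cd^m)$ for large $d$. ■

**Remark 2.** The $2^I$ functionals in (7) are pairwise more than $2\epsilon$ apart. So for $\epsilon<\theta(\rho^m)$, any architecture, including an FNO used nonlinearly, needs $\exp(cd^m)$ bits to describe its approximants.

**Remark 3.** Theorem 1 also holds, with $\theta(r)=r^p/p!$, for the $C^p$ functionals satisfying $\|D^lF\|\le1$ on $B_d$ for $l\le p$, where $p\ge2$. In the upper bound, Taylor's formula of degree $p-1$ replaces Lemma 4. In the lower bound, take for $g$ the convolution of $\sigma(t)^p/p!$ with a smooth probability density supported on a short interval to the right of $0$.

### 4.3. Proof of Theorem 2

We first show that, for the smooth class,
$$
M^*(\epsilon,d)\ge\binom dm\qquad\text{if }1\le m\le d\text{ and }\epsilon<\beta_2\rho^{2m}/4. \tag{9}
$$
The functional $F(f)=\beta_2\|f\|^2/2$ belongs to the class. Consider the real span of the exponentials whose frequencies lie in $\{0,1\}^d$ and have exactly $m$ ones. Its $L_2$-ball of radius $\rho^m$ lies in $B_d$. Fewer than $\binom dm$ linear features vanish simultaneously at some $f$ of norm $\rho^m$ in this span. Then $\Phi(f)=\Phi(0)$, although $F(f)-F(0)>2\epsilon$. This proves (9).

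If (c) holds, then $\theta(\rho)=0$ by Lemma 2, and Theorem 1(i) gives (a). Clearly (a) implies (b).

Suppose (c) fails. If $\rho=1$, then (9) with $m=\lfloor d/2\rfloor$ contradicts (b). Otherwise $0<\rho<1$ and $\theta(\rho)>0$, so the lower bound of Section 4.2 with $m=1$ contradicts (b).

For the Hölder class, that lower bound applies whenever $\rho>0$, and Theorem 1(i) applies when $\rho=0$. The last assertion follows from these facts and from (9) with $m=1$. ■

### 4.4. Proof of Theorem 3

**Proof of (i).** Let $r>\rho$. We have $\mathcal G_k(r)\subset\mathcal G_k(\rho)$, and every point of $E_k(r)$ is within $\max_{m\le k+1}(r^m-\rho^m)$ of $E_k(\rho)$. Hence
$$
\epsilon_k(r)\le\epsilon_k+\beta_1\max_{m\le k+1}(r^m-\rho^m).
$$
Choose $r\in(\rho,1)$ and $\delta\in(0,1)$ with $\epsilon_k(r)+(\beta_1+3)\delta\le\epsilon$. Replacing $f$ by $(1-\delta)f$ costs at most $\beta_1\delta$, and the factor can be absorbed in the matrices $W_j$. So it suffices to reach the error $\epsilon_k(r)+3\delta$ for $f\in(1-\delta)B_d$.

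*Step 1: blocks.* Write $f=y+f_1+\dots+f_{k+1}$, where
$$
y=A_rf,\qquad f_m=A_{r^{m+1}}f-A_{r^m}f\quad(1\le m\le k),\qquad f_{k+1}=f-A_{r^{k+1}}f.
$$
Then $\|f_m\|\le r^m\|f_m\|_H$. By Lemma 1(a), $f_m$ has $O(d^m)$ coordinates for $m\le k$, and for large $d$ the part $y$ lies in a fixed finite-dimensional space.

Put $t_m=\|f_m\|_H^2$ for $m\le k$, and
$$
t_{k+1}=(1-\delta)^2-\|y\|_H^2-\sum_{m\le k}t_m\ \ge\ \|f_{k+1}\|_H^2.
$$
The vector $v=(y,t_1,\dots,t_k)$ lies in the compact set $Z$ defined by $t_1,\dots,t_{k+1}\ge0$, which does not depend on $d$. With $s=(1-\|y\|_H^2)^{1/2}$, the formula $\bar x_m(v)=r^m\sqrt{t_m}/s$ defines a continuous map from $Z$ into $(1-\delta)E_k(r)$.

*Step 2: extrapolation.* Suppose $x\in E_k(r)$ satisfies $x_m>\bar x_m(v)$ for all $m$. Define
$$
g(u)=F\Big(y+\sum_{m=1}^{k+1}u_mf_m/x_m\Big).
$$
The vectors $f_m/x_m$ are orthogonal and have $L_2$-norm at most $1$. For $u\in E_k(r)$, the argument of $F$ has squared Korobov norm at most $\|y\|_H^2+s^2=1$. Thus $g\in\mathcal G_k(r)$, and $g(x)=F(f)$.

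If $w(\nu)\le k$, then $\nu_{k+1}=0$ and $\partial^\nu g(0)=x^{-\nu}P_\nu(y,f)$, where
$$
P_\nu(y,f)=D^{|\nu|}F(y)[f_1^{\nu_1},\dots,f_k^{\nu_k}].
$$
By Lemma 3 and (4), $F(f)$ is within $\epsilon_k(r)$ of a combination of these $P_\nu(y,f)$ whose coefficients depend only on $x$.

The open sets $\{v:\bar x_m(v)<x_m\text{ for all }m\}$, indexed by $x\in E_k(r)$, cover $Z$. A finite partition of unity therefore gives continuous functions $c_\nu$ on $Z$, independent of $d$ and $F$, with
$$
\Big|F(f)-\sum_{w(\nu)\le k}c_\nu(v)P_\nu(y,f)\Big|\le\epsilon_k(r).
$$

Each $P_\nu$ is bounded by $\beta_{|\nu|}$ and is $\beta_{|\nu|+1}$-Lipschitz in its first argument. We take a second, sufficiently fine partition of unity in $y$ and apply the Weierstrass theorem on $Z$. This gives finitely many points $y_i\in(1-\delta)A_rB_d$ and polynomials $c_{\nu,i}$, all independent of $d$ and $F$, with
$$
\Big|F(f)-\sum_{\nu,i}c_{\nu,i}(v)P_\nu(y_i,f)\Big|\le\epsilon_k(r)+\delta. \tag{10}
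$$

*Step 3: sampling.* Expanded in the coordinates of $f_1,\dots,f_k$, each $P_\nu(y_i,f)$ has $O(d^{w(\nu)})=O(d^k)$ terms. Each coefficient is a partial derivative of $F$ at $y_i$ of order $l=|\nu|\le k$.

A difference quotient with step $\eta$ uses $2^l$ values of $F$ and approximates this derivative within $l\eta\beta_{l+1}$. Choose $\eta$, depending on $d$ but not on $F$, so small that all sample points lie in $B_d$ and the sum in (10) changes by at most $\delta$. This uses $O(d^k)$ values in all.

The $t_m$ with $m\le k$ are quadratic forms with bounded coefficients. So the resulting approximant is a polynomial of bounded degree in $\mathbf F_{r^{k+1}}(f)$, and its coefficients and number of terms are at most polynomial in $d$. Lemma 6(a) converts it into a network of polynomial size, with a further error $\delta$.

**Proof of (ii).** We place an extremal function for (4) in a random position. We then cancel its measurements by an average of its copies, which turns out to have small derivatives.

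Take $g$ and $x$ as in (4), with $r=\rho$ and $g(x)>\epsilon$. Choose $\tau\in(0,1)$ with
$$
g((1-\tau)x)-\tau\beta_0>(1+\tau)\epsilon. \tag{11}
$$
Let $V_m$ be as in Lemma 1(c), with $n_m=\dim V_m$. Let $\xi=(\xi_1,\dots,\xi_{k+1})$ be random, where $\xi_m$ has independent uniform coordinates $\pm n_m^{-1/2}$ in an orthonormal basis of $V_m$. Put
$$
U_\xi f=(1-\tau)\big(\langle f,\xi_m\rangle\big)_{m=1}^{k+1},\qquad G_\xi=g\circ U_\xi.
$$
The map $U_\xi$ is a contraction, and $U_\xi B_d\subset E_k(\rho)$ for large $d$. So $G_\xi$ belongs to the smooth class.

*Step 1: a second-moment bound.* We claim that, with $C_0$ independent of $l$ and $d$,
$$
\mathbb E\,|D^lG_\xi(f)[u^l]|^2\le C_0\beta_l^2\,d^{-(k+1)}\qquad(l\ge0,\ f\in B_d,\ \|u\|\le1). \tag{12}
$$
By Khintchine's inequality, for every fixed $q\ge 1$,
$$
(\mathbb E|\langle u,\xi_m\rangle|^q)^{1/q}\le C_qd^{-m/2}\qquad(\|u\|\le1). \tag{13}
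$$
If $l\ge k+1$, then $|D^lG_\xi(f)[u^l]|\le\beta_l\|U_\xi u\|^{k+1}$, and (12) follows from (13).

Let $l\le k$. Write $g=p+\tilde g$, where $p$ is the Taylor polynomial of $g$ at $0$ of ordinary degree $k$. The contribution of $\tilde g$ to $D^lG_\xi(f)[u^l]$ is at most
$$
\beta_{k+1}\|U_\xi f\|^{k+1-l}\|U_\xi u\|^l.
$$
Every monomial of $p$ has an exponent $\nu$ with $w(\nu)\ge k+1$. Its contribution is a bounded combination of products that contain, for each $m$, exactly $\nu_m$ factors $\langle f,\xi_m\rangle$ or $\langle u,\xi_m\rangle$.

By Hölder's inequality and (13), each of these contributions has second moment $O(d^{-(k+1)})$. Only finitely many $l$ occur here, and $\beta_l>0$, so (12) follows.

*Step 2: cancelling the measurements.* Consider an algorithm that uses $N\le\tau^2d^{k+1}/C_0$ linear measurements. Let $L_1,\dots,L_N$ be those it makes when all answers are zero.

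On the finite probability space of $\xi$, let $\varphi_1,\dots,\varphi_{N'}$ be an orthonormal basis of the span of the functions $\xi\mapsto L_jG_\xi$. Since $\mathbb E\sum_i\varphi_i^2=N'\le N$, some $\xi^0$ satisfies $\sum_i\varphi_i(\xi^0)^2\le N$. Put
$$
\varphi=\sum_i\varphi_i(\xi^0)\varphi_i,\qquad Q=\mathbb E[\varphi(\xi)G_\xi].
$$
Then $\mathbb E\varphi^2\le N$. Integration against $\varphi$ reproduces the value at $\xi^0$ on the span, so $L_jQ=L_jG_{\xi^0}$ for every $j$.

By the Cauchy–Schwarz inequality and (12), $\|D^lQ(f)\|\le\tau\beta_l$ for all $l\ge0$ and $f\in B_d$. Hence
$$
F=(G_{\xi^0}-Q)/(1+\tau)
$$
belongs to the class and is annihilated by every $L_j$. By (11), its value at $\sum_mx_m\xi^0_m\in B_d$ exceeds $\epsilon$. The algorithm returns the same output for $F$ and $-F$, so its error exceeds $\epsilon$ for one of them. This proves (ii).

**The sequence $\{\epsilon_k\}$.** If $\epsilon_k<\epsilon<\epsilon_{k+1}$ for some $\epsilon$, then (i) and (ii) would contradict each other. So the sequence is nonincreasing.

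Any $g$ admissible for $\theta(\rho)$, viewed as a function of $x_1$, is admissible in (4), because $\beta_0,\beta_1\ge\beta_2$. Thus $\epsilon_k\ge\theta(\rho)$.

Conversely, let $\epsilon>\theta(\rho)$. The network of Section 4.2 with $m=0$ is determined by polynomially many partial derivatives of $F$ at points independent of $F$. So $N^*(\epsilon,d)\le Cd^C$, and (ii) forces $\epsilon_k\le\epsilon$ for large $k$. ■

### 4.5. Proof of Theorem 4

In this proof, constants do not depend on $\epsilon$ or $k$. Fix $r\in(\rho,1)$. For $f\in B_d$, now put $f_1=A_rf$ and $f_m=A_{r^m}f-A_{r^{m-1}}f$ for $m\ge2$. Then $\|f_m\|\le r^{m-1}$. By Lemma 1(b), $f_m$ has at most $(Cd)^m$ real coordinates.

Consider the curve $\pi(t)=\sum_{m\ge1}t^mf_m$, which joins $0$ to $f$. For $0\le t\le1$ it stays in $B_d$, and for $j\ge1$
$$
\frac{\|\pi^{(j)}(t)\|}{j!}\le\sum_m\binom mjr^{m-1}\le(1-r)^{-2j}.
$$
For $g=F\circ\pi$ and $i\ge1$, the chain rule gives
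$$
\frac{g^{(i)}(t)}{i!}=\sum_{l=1}^i\frac1{l!}\sum_{\substack{m_1+\dots+m_l=i\\ m_j\ge1}}D^lF(\pi(t))\Big[\frac{\pi^{(m_1)}(t)}{m_1!},\dots,\frac{\pi^{(m_l)}(t)}{m_l!}\Big]. \tag{14}
$$
The sum has fewer than $2^i$ terms. Hence $|g^{(i)}(t)|\le\Lambda\Lambda_1^i\,i!$ on $[0,1]$, where $\Lambda_1=2\Lambda(1-r)^{-2}$. So the restriction of $g$ to $[0,1]$ extends holomorphically, with bound $2\Lambda$, to
$$
\Omega=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<1/(2\Lambda_1)\}.
$$

Let $\chi$ map the unit disc conformally onto $\Omega$, with $\chi(0)=0$ and $\chi'(0)>0$. By symmetry, $\chi$ has real Taylor coefficients and $q=\chi^{-1}(1)$ lies in $(0,1)$. Truncate the Taylor series of $g\circ\chi$ after degree $k$ and evaluate it at $q$. Cauchy's estimates and $|\chi|\le2$ give
$$
\Big|F(f)-\sum_{i=0}^k\mu_i\frac{g^{(i)}(0)}{i!}\Big|\le\frac{2\Lambda q^{k+1}}{1-q},\qquad|\mu_i|\le\frac{2^i}{1-q}.
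$$
Here $\mu_i$ is the value at $q$ of the Taylor polynomial of $\chi^i$ of degree $k$.

At $t=0$, the arguments in (14) are $f_{m_1},\dots,f_{m_l}$. So the sum above is a polynomial of degree at most $k$ in $\mathbf F_{r^k}(f)$. It has at most $(Cd)^k$ terms, with coefficients at most $C^k$.

Take $k=\lceil C\log(2/\epsilon)\rceil$ so that the error is at most $\epsilon/2$, and apply Lemma 6(a) with $\delta=\epsilon/2$. The resulting network has size at most $(2d)^{C\log(2/\epsilon)}$.

For the lower bound, let $m=\lfloor c_1\log(1/\epsilon)\rfloor$, where $c_1=\min\{1,1/(4\log(1/\rho))\}$. Then $\rho^{2m}\ge\sqrt\epsilon$, so (9) applies for small $\epsilon$. If $\epsilon\ge e^{-\sqrt d}$, then $m\le\sqrt d$, and
$$
M^*(\epsilon,d)\ge(d/m)^m\ge d^{m/2}.\qquad■
$$

## Appendix

### A.1. Proof of Lemma 1

Put $s_j(t)=\omega_\alpha(\gamma_j,t)^{-1/2}$. For $t\ne0$ we have $s_j(t)\le s_j(1)\le1$, and $s_j(1)$ decreases to $\rho$. Uniformly in $j$, $s_j(t)$ is at most $|t|^{-\alpha/2}$ in the polynomial case and $\omega^{-|t|^b/2}$ in the exponential case.

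(a) Choose $J$ with $s_J(1)^{m+1}\le r$. Choose $T$ with $s_j(t)\le r$ for all $j$ and all $|t|>T$. Every $h\in R(r,d)$ then has $|h|_\infty\le T$ and at most $m$ nonzero entries of index at least $J$. Hence
$$
n(r,d)\le(2T+1)^J(1+2Td)^m.
$$
For $m=0$, only variables of index less than $J$ occur.

(b) Choose $J$ with $s_J(1)\le r$, and $C_1$ with $\sum_{t\ne0}s_j(t)^2\le C_1$ for all $j$. Let $q=2+\log d/\log(1/r)$. For $j\ge J$ we have $\sum_{t\ne0}s_j(t)^q\le C_1/d$. Therefore
$$
n(r^m,d)\le r^{-mq}\prod_{j=1}^d\sum_{t\in\mathbb Z}s_j(t)^q\le(d/r^2)^m(1+C_1)^Je^{C_1}.
$$

(c) Let $V_m$ be the real span of the exponentials whose frequencies $h\in\{0,1\}^d$ have exactly $m$ ones, all at positions $j>d/2$. Its dimension is $\binom{\lceil d/2\rceil}m$. These frequency sets are disjoint for different $m$. On the $m$th set,
$$
\rho^m\le\omega_\alpha(\gamma,h)^{-1/2}\le s_{\lfloor d/2\rfloor+1}(1)^m=\rho^m+o(1).
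$$
The left inequality gives the first assertion. The right one and the Cauchy–Schwarz inequality give the second. ■

### A.2. Proof of Lemma 2

Only the smooth class needs an argument. Clearly $0\le\theta(r)\le\beta_2r^2/2$.

Let $0<r<r'\le1$. If $g$ is admissible for $r$, then $(r'/r)^2g(rt/r')$ is admissible for $r'$. If $g$ is admissible for $r'$, then it is admissible for $r$, and $|g'|\le\beta_2$ on $[0,r']$. Thus
$$
(r'/r)^2\theta(r)\le\theta(r')\le\theta(r)+\beta_2(r'-r). \tag{15}
$$
In particular, $\theta$ is continuous.

We use the Denjoy–Carleman theorem (Hörmander, 1990, Theorem 1.3.8). It states that (3) fails exactly when there is a nonzero smooth function $u$ on a compact interval, with $|u^{(l)}|\le C^{l+1}\beta_l$ for all $l$, whose derivatives of all orders vanish at some point $t_0$. So (3) implies $\theta\equiv0$.

If (3) fails, take such a $u$. After a reflection, we may assume that $u$ does not vanish identically to the right of $t_0$. Move $t_0$ to the right end of the largest interval $[t_0,t]$ on which $u$ vanishes. Then $u$ is nonzero at points arbitrarily close to $t_0$ on the right.

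The functions $\pm C^{-1}u(t_0+t/C)$, extended by zero for $t<0$, show that $\theta(r)>0$ for arbitrarily small $r$. By (15), $\theta$ is strictly increasing. ■

### A.3. Proof of Lemma 6

(a) For $1\le l\le k$, the polarization identity reads
$$
z_{i_1}\cdots z_{i_l}=\frac{l^l}{2^l\,l!}\sum_{s\in\{\pm1\}^l}s_1\cdots s_l\Big(\frac{s_1z_{i_1}+\dots+s_lz_{i_l}}l\Big)^l.
$$
The linear forms have norm at most $1$, and the moduli of the coefficients sum to at most $e^k$.

The piecewise linear interpolant of $t^l$ on $[-1,1]$ with mesh $1/Q$ has error at most $k/Q$. It is a combination of $2Q$ shifted ReLUs and a constant, with coefficients at most $2k$. Taking $Q=\lceil ke^kT^2/\delta\rceil$ proves (a).

(b) We use the function
$$
\psi(y)=\sigma\Big(\min\Big\{\min_{i\ne j}(1+y_i-y_j),\ \min_i(1+y_i),\ \min_i(1-y_i)\Big\}\Big),
$$
in which the subscripts denote coordinates. It is the nodal basis function of the standard triangulation of $\mathbb R^{n_1}$ (Yarotsky, 2018; Song et al., 2023; Liu et al., 2025). It is supported in $[-1,1]^{n_1}$, and its integer translates sum to $1$.

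Rescale the grid to mesh $\eta/\sqrt{n_1}$. Let $\psi_1,\dots,\psi_I$ be the translates that do not vanish identically on $Y$. Choose the $i$th point of the lemma in $Y\cap\operatorname{supp}\psi_i$. Each support has diameter at most $2\eta$.

The disjoint cubes of side $\eta/\sqrt{n_1}$ centered at the selected nodes lie in the ball of radius $3$. This ball has volume at most $(3\sqrt{2\pi e/n_1})^{n_1}$. Hence $I\le(13/\eta)^{n_1}$.

For $s\in[0,1]$, $t\in[0,2]$ and $Q\in\mathbb N$, both $st$ and
$$
\frac1Q\sum_{p,q=0}^{2Q-1}\min\{\sigma(s-p/Q),\ \sigma(t-q/Q),\ 1/Q\} \tag{16}
$$
lie between $\lfloor Qs\rfloor\lfloor Qt\rfloor/Q^2$ and $\lceil Qs\rceil\lceil Qt\rceil/Q^2$. So they differ by at most $4/Q$.

Take $s=\psi_i(y)$, and let $t$ be one of the ReLU terms of $\phi_i(z)$. Each minimum in (16) is then a minimum of $n_1^2+n_1+2$ ReLUs of affine functions of $(y,z)$, so it is one summand of (2). There are at most $IK$ products $st$, with coefficients at most $K$. Taking $Q=\lceil4IK^2/\delta\rceil$ gives the stated error and size. ■

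## References

Banach, S. (1938). Über homogene Polynome in $(L^2)$. *Studia Mathematica*, 7, 36–44.

Carleman, T. (1926). *Les fonctions quasi analytiques*. Gauthier-Villars.

Dick, J., Kritzer, P., Pillichshammer, F., & Woźniakowski, H. (2014). Approximation of analytic functions in Korobov spaces. *Journal of Complexity*, 30(2), 2–28.

Ghorbani, B., Mei, S., Misiakiewicz, T., & Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 49(2), 1029–1054.

Gnewuch, M., & Woźniakowski, H. (2011). Quasi-polynomial tractability. *Journal of Complexity*, 27, 312–330.

Goldberg, P. W., & Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 131–148.

Herrmann, L., Schwab, C., & Zech, J. (2024). Neural and spectral operator surrogates: unified construction and expression rate bounds. arXiv:2207.04950.

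Hinrichs, A., Novak, E., Ullrich, M., & Woźniakowski, H. (2014). The curse of dimensionality for numerical integration of smooth functions II. *Journal of Complexity*, 30(2), 117–143.

Hörmander, L. (1990). *The analysis of linear partial differential operators I* (2nd ed.). Springer.

Jiao, S. (2026). Approximating smooth functionals with ReLU networks. arXiv:2609.15355.

Lanthaler, S. (2024). Operator learning of Lipschitz operators: an information-theoretic perspective. arXiv:2406.18794.

Lanthaler, S., & Stuart, A. M. (2023). The parametric complexity of operator learning. arXiv:2306.15924.

Li, J., Huang, S., Feng, H., Zhou, D.-X., & Kutyniok, G. (2026). Sparse-aware neural networks for nonlinear functionals: mitigating the exponential dependence on dimension. arXiv:2604.06774.

Li, Y., & Zhang, G. (2026). Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581.

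Li, Z., Kovachki, N., Azizzadenesheli, K., Liu, B., Bhattacharya, K., Stuart, A., & Anandkumar, A. (2020). Fourier neural operator for parametric partial differential equations. arXiv:2010.08895.

Liu, P., Liu, Y., Zhou, X., & Zhou, D.-X. (2025). Approximation of functionals on Korobov spaces with Fourier Functional Networks. *Neural Networks*, 182, 106922.

Mhaskar, H. N., & Hahm, N. (1997). Neural networks for functional approximation and system identification. *Neural Computation*, 9(1), 143–159.

Novak, E., Sloan, I. H., & Woźniakowski, H. (2004). Tractability of approximation for weighted Korobov spaces on classical and quantum computers. *Foundations of Computational Mathematics*, 4, 121–156.

Novak, E., & Woźniakowski, H. (2008). *Tractability of multivariate problems. Volume I: Linear information*. European Mathematical Society.

Novak, E., & Woźniakowski, H. (2009). Approximation of infinitely differentiable multivariate functions is intractable. *Journal of Complexity*, 25, 398–404.

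Song, L., Fan, J., Chen, D.-R., & Zhou, D.-X. (2023). Approximation of nonlinear functionals using deep ReLU networks. *Journal of Fourier Analysis and Applications*, 29(4), 50.

Vybíral, J. (2014). Weak and quasi-polynomial tractability of approximation of infinitely differentiable functions. *Journal of Complexity*, 30(2), 48–55.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 103–114.

Yarotsky, D. (2018). Optimal approximation of continuous functions by very deep ReLU networks. In *Proceedings of the 31st Conference on Learning Theory*, 639–649.
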